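# Every Bounded-Degree Graph Splits into Clusters with Nearly Optimal Log-Sobolev Constant and Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Information Bottleneck refines a clustering until no class is worth splitting. We determine, up to doubly logarithmic factors, how stable the classes of a deterministic clustering of a bounded-degree graph can be made. From any $n$-vertex graph of maximum degree $d$ one can delete at most $\varepsilon n$ edges so that, for fixed $d$ and $\varepsilon$, every remaining component with $s\ge2$ vertices has log-Sobolev constant at least $(\log s)^{-1-o(1)}$ and mixing time at most $(\log s)^{1+o(1)}$. Expanders do no better in the exponent, while Cheeger's inequality gives the exponent 2. For graphs of unbounded degree we prove the corresponding statement for a partition of the edges into almost vertex-disjoint subgraphs. For sparse sources with uniform input we obtain a deterministic quantizer whose classes resist every refinement over a nearly optimal range of the annealing parameter. The proofs establish existence and do not give an efficient algorithm.

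**Keywords:** information bottleneck; phase transition; expander decomposition; log-Sobolev inequality; mixing time

## 1. Introduction

This paper carries the notion of a stable class from Information Bottleneck theory into graph partitioning. Gedeon, Parker and Dimitrov [1] showed that a class loses local stability under annealing at a parameter determined by the second eigenvalue of a stochastic matrix. They also related the first such transition to the Normalized Cut [2], and proposed using this link to move methods between the two subjects. Another derivation of cut objectives from the bottleneck appears in [3].

Both subjects need to know when splitting can stop. An eigenvalue only rules out small perturbations of a class. Ruling out all refinements requires an entropy inequality, and on a graph the log-Sobolev inequality provides one. It also bounds the time a random walk needs to mix inside the class. We therefore ask: *if only a small fraction of the edges may be cut, how large can the log-Sobolev constants of all the classes be?*

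The standard approach is expander decomposition [4–6]. Deleting an $\varepsilon$-fraction of the edges leaves components of conductance $\Omega(\varepsilon/\log n)$, and this is essentially optimal, even for bounded degree [7]. Recent work nearly attains this bound in polynomial time, also for flow expansion [8]. Passing from conductance to analytic quantities squares the logarithm. The best bounds we know in the literature come from this passage. They are of order $1/\log^2n$ for the spectral gap and the log-Sobolev constant (see Lemma 2.4), and $\log^{2+o(1)}n$ for the mixing time (compare [9]). Improving the spectral gap to $1/\log n$ would not by itself improve the other two, since deriving them from a gap costs another logarithm.

We prove that in bounded degree the square is unnecessary for all three quantities. Every such graph is close to a disjoint union of graphs that mix almost as fast as expanders of the same size.

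The optimization problem behind the proof is the following. Given a source $p(X,Y)$, the Information Bottleneck [10] chooses a quantizer $q(t|y)$ to maximize

$$F_I=\beta I(X;T)-I(Y;T)=(\beta-1)I(Y;T)-\beta I(Y;T|X).\tag{1}$$

By the chain rule, the classes of a maximizer admit no profitable refinement. Soft decompositions of this kind are familiar; see, for example, [11]. The difficulty is that the classes overlap, and rounding one of them to a set can destroy its stability.

### 1.1. Outline of the Mathematical Contributions

In Section 2 we state the main theorem and the results we quote. In Section 3 we construct a stable soft class whose weights have logarithmic range polynomial in $\log\log n$. In Section 4 we reweight it so that a substantial part of its mass lies on a set with small boundary. In Section 5 we replace the remaining mass by a thin network of paths, which produces an induced subgraph. Section 6 completes the proof and treats unbounded degrees and the phase transitions of (1).

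Several ideas are borrowed. The successive corrections of Section 3 are modelled on the Borwein–Preiss variational principle [12], and the penalty on the support comes from Alt and Caffarelli [13]. Section 4 uses the duality and iteration method of Rubio de Francia [14]. Section 5 relies on a refinement [15] of the solution of the Kadison–Singer problem [16].

## 2. Mathematical Formulation of the Problem

Graphs are finite and loopless, and parallel edges are allowed. Logarithms are natural. For a graph $G=(V,E)$, let $\partial A$ be the set of edges with exactly one end in $A$, and put

$$\mathcal E(g)=\sum_{uv\in E}(g(u)-g(v))^2,\qquad \|g\|^2=\sum_u g(u)^2 .$$

A *weighted graph* $(m,c)$ on $U\subset V$ consists of masses $m>0$ on $U$ and conductances $c\ge0$ on the edges of $G[U]$. We write

$$\mathcal E_c(g)=\sum_{uv}c(uv)(g(u)-g(v))^2,\qquad \|g\|_m^2=\sum mg^2,\qquad \operatorname{Ent}_m(g^2)=\sum mg^2\log\frac{m(U)g^2}{\|g\|_m^2}.$$

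Its log-Sobolev constant and its Dirichlet eigenvalues are

$$\rho(m,c)=\inf_g\frac{\mathcal E_c(g)}{\operatorname{Ent}_m(g^2)},\qquad \lambda_{m,c}(A)=\inf_{\operatorname{supp}g\subset A}\frac{\mathcal E_c(g)}{\|g\|_m^2}.$$

In the second infimum we may assume $g\ge0$. For $S\subset V$, the symbols $\rho(S)$ and $\mathcal E_S$ refer to $G[S]$ with unit masses and conductances. A single vertex has $\rho=\infty$.

For a connected graph, let $t_{\rm mix}$ be the first time at which all transition probabilities of the continuous-time simple random walk are within relative error $1/2$ of the stationary distribution.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $G$ have maximum degree at most $d$, where $d\ge2$, and let $0<\varepsilon\le1/2$. Then $V$ has a partition that cuts at most $\varepsilon|V|$ edges and in which every part $S$ with $s=|S|\ge2$ satisfies*

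$$\rho(S)\ge\frac1{\Lambda\log s},\qquad t_{\rm mix}(G[S])\le\Lambda\log s,\qquad\text{where }\ \Lambda=\Big(\frac d\varepsilon\log\log16s\Big)^{C}.$$

Apart from the factor $\Lambda$, these bounds cannot be improved on any graph. The indicator of a vertex shows that $\rho(S)\le d/\log s$. The probability of making no jump shows that $t_{\rm mix}\ge\log(2s/3)$. Most of the work goes into finding a single part.

**Proposition 2.2** *There is an absolute constant $L_0$ with the following property. Let $n\ge3$, and let $G$ have at most $n$ vertices and maximum degree at most $d$. Let $L\ge\max\{L_0,d,1/\varepsilon,\log\log n\}$ be an integer. Then some nonempty $S\subset V$ satisfies*

$$|\partial S|\le\varepsilon|S|,\qquad \rho(S)\ge L^{-175}/\log n .$$

### 2.1. Tools

Put $I_m(A)=\log(m(U)/m(A))$. Jensen's inequality gives

$$\operatorname{Ent}_m(g^2)\ge I_m(\operatorname{supp}g)\|g\|_m^2,\qquad\text{hence}\qquad\lambda_{m,c}(A)\ge\rho(m,c)I_m(A).\tag{2}$$

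Entropy is increasing in $m$, because it equals $\inf_{t>0}\sum m\,(g^2\log(g^2/t)-g^2+t)$. The Cauchy–Schwarz inequality gives the sweep inequality

$$\int_0^\infty|\partial\{g^2>t\}|\,dt=\sum_{uv}|g(u)^2-g(v)^2|\le\sqrt{2d\,\mathcal E(g)}\,\|g\|.\tag{3}$$

If $b$ is a median of $g$ for some measure, then $(g-b)_+$ and $(g-b)_-$ are each supported on at most half of that measure, and their energies sum to at most the energy of $g$. We call this *splitting at a median*.

We quote three results.

**(A)** [17] There is an absolute constant $C_0$ such that
$$C_0\,\rho(m,c)\ge\min\{\lambda_{m,c}(A)/I_m(A):0<m(A)\le m(U)/2\}.$$

**(B)** [18] If $m$ is the degree function of a connected graph on $U$, then $t_{\rm mix}\le C\rho(m,1)^{-1}\log\log(16\,m(U))$.

**(C)** [15] Let $\xi_e$ be finitely many independent, finitely supported real random variables, and let $u_e$ be vectors. Then some outcome satisfies
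$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)\,(u_eu_e^T)^2\Big\|^{1/2}.$$

**Lemma 2.3** *Let $a>0$ and $L\ge1$. Suppose that for each $g$ there is a constant $b$ with $a\|g-b\|_m^2\le\mathcal E_c(g)$, and that $\lambda_{m,c}(A)\ge aI_m(A)$ whenever $I_m(A)\ge L$. Then $\rho(m,c)\ge a/(2C_0L)$.*

**Proof.** If $g$ is supported on at most half of the mass, then $\|g\|_m^2\le2\|g-b\|_m^2$ for every $b$. Hence $\lambda_{m,c}(A)\ge a/2\ge aI_m(A)/(2L)$ when $\log2\le I_m(A)<L$. Now apply (A). □

The next lemma is the classical argument, in the extremal form used for sublinear expanders [19].

**Lemma 2.4** *Suppose that $0<|A|\le s_0$, where $s_0\ge2$, and that $|\partial A|\le\varepsilon|A|/2$. Then some nonempty $S\subset A$ has $|\partial S|\le\varepsilon|S|$ and $\rho(S)\ge\varepsilon^2/(48C_0d\log^2s_0)$.*

**Proof.** Put $\gamma=\varepsilon/(2\log s_0)$, and let $S$ minimize $|\partial S|/|S|+\gamma\log|S|$ over nonempty subsets of $A$. Comparison with $A$ gives $|\partial S|\le\varepsilon|S|$.

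For a nonempty proper subset $B\subset S$, comparison with $B$ and with $S\setminus B$ gives
$$2e(B,S\setminus B)=|\partial B|+|\partial(S\setminus B)|-|\partial S|\ge\gamma|B|\log(|S|/|B|).$$
By (3) in $G[S]$, the Dirichlet eigenvalue of $B$ is at least $\gamma^2\log^2(|S|/|B|)/(8d)$. Apply (A). □

### 2.2. Parameters

Sections 3–5 prove Proposition 2.2. Set

$$\tau=L^{-60},\qquad\alpha=\tau/\log n,\qquad W=61L^5,\qquad\kappa=1+L^{-7},\qquad s_0=e^{3L^6}.$$

We use $L\ge L_0$ without comment to absorb constants. In particular, $e^{-2L}\le\alpha\le\tau\le\alpha e^L$. Lemma 2.4 proves the proposition unless

$$|\partial A|\ge\varepsilon|A|/2\quad\text{for all }A\subset V\text{ with }|A|\le s_0.\tag{4}$$

We assume (4) until the end of Section 5.

## 3. A Soft Class with Bounded Range

For $f\ge0$, let $\mathcal E^f$ be the energy with conductances $f(u)f(v)$, and let $\operatorname{Ent}^f$ be the entropy with masses $f^2$. If $\Delta$ denotes the graph Laplacian, expanding squares gives

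$$\mathcal E(fg)=\mathcal E^f(g)+\sum_u(\Delta f)(u)f(u)g(u)^2.\tag{5}$$

Define
$$\Phi_0(f)=\mathcal E(f)+\alpha\sum_u f(u)^2\log\frac{\|f\|^2}{f(u)^2}.$$

We will use functionals of the form $\Phi=\Phi_0+(k-1)\mathcal E+\sum_uP(u)f(u)^2$, with a number $k$ and a function $P$. They are homogeneous of degree two. If $g_j\ge0$ and $\sum_jg_j^2=1$ on $\operatorname{supp}f$, then (5) gives

$$\sum_j\Phi(fg_j)=\Phi(f)+k\sum_j\mathcal E^f(g_j)-\alpha\sum_j\operatorname{Ent}^f(g_j^2).\tag{6}$$

This is the counterpart of the chain rule for (1). For $\|f\|=1$, $Y\sim f^2$ and $q(j|y)=g_j(y)^2$, the last sum is $I(Y;T)$. The sum before it plays the role of $I(Y;T|X)$.

### 3.1. Successive Corrections

A minimizer of $\Phi_0$ is stable, but its values may be spread over many scales. We restrict it to a window of values, minimize again, restrict the *correction* to a window, and continue. The errors decrease geometrically.

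**Lemma 3.2** below will remove the final error. We first construct the approximate minimizer.

**Lemma 3.1** *There are a unit vector $\bar f\ge0$ and a functional $\Phi\ge\mathcal E$ of the above form, with $k=\kappa$, defined on nonnegative functions supported in $\bar U=\operatorname{supp}\bar f$, with the following property. If $\theta$ is the minimum of $\Phi$ over unit vectors, then*

$$\theta\le2\tau,\qquad\Phi(\bar f)\le\theta+\alpha/100,\qquad\max\bar f\le e^{30L^5}\min_{\bar U}\bar f .$$

**Proof.** Let $\eta=L^{-8}$, $w=10L^4$ and $\zeta=8^{-L}$, and let $f_0$ be the constant unit vector. Given $f_i$, define on nonnegative functions supported in $U_i=\operatorname{supp}f_i$
$$\Phi_{i+1}(f)=\Phi_i(f)+\eta\,\mathcal E^{f_i}(f/f_i).$$
By (5), $\Phi_i$ has the required form with $k=1+i\eta$. Clearly $\Phi_i\ge\mathcal E$.

We construct unit vectors $f_i$ such that $\Phi_i(f_i)$ exceeds the minimum of $\Phi_i$ over unit vectors supported in $U_i$ by at most $\delta_i$, where
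$$\delta_0=\tau,\qquad\delta_{i+1}=\delta_i/10+\zeta^2 .$$
For $i=0$ this holds because $0\le\Phi_0$ and $\Phi_0(f_0)\le\tau$.

Let $i<L$, and let $f^*=f_ig$ minimize $\Phi_{i+1}$ over unit vectors supported in $U_i$. Since $\Phi_{i+1}(f^*)\le\Phi_{i+1}(f_i)=\Phi_i(f_i)$, we have $\mathcal E^{f_i}(g)\le\delta_i/\eta$.

On $\operatorname{supp}f^*$, let $x$ be $\log g$ rounded down to a multiple of $\zeta$. For $j\in\mathbb Z$ put
$$g_j=\cos\frac{\pi(x-jw)}{2w}\quad\text{where }|x-jw|<w,\qquad g_j=0\quad\text{elsewhere}.$$
As a function of $x$, the vector $(g_j)_j$ moves on the unit sphere with speed $\pi/(2w)$. Therefore
$$\sum_j(g_j(u)-g_j(v))^2\le\frac5{w^2}\Big(\log^2\frac{g(u)}{g(v)}+\zeta^2\Big).$$
Multiply by $f^*(u)f^*(v)$, sum over edges, and use $ab\log^2(a/b)\le(a-b)^2$. This gives
$$\sum_j\mathcal E^{f^*}(g_j)\le\frac5{w^2}\Big(\frac{\delta_i}\eta+d\zeta^2\Big)\le\frac{\delta_{i+1}}2 .$$
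By (6), with $k\le2$, some nonzero $f^*g_j$ has a normalization $f_{i+1}$ satisfying $\Phi_{i+1}(f_{i+1})\le\Phi_{i+1}(f^*)+\delta_{i+1}$. This completes the induction.

Nonzero values of $g_j$ are at least $\zeta/w$. Hence any two nonzero values of $f_{i+1}/f_i$ have ratio at most $e^{2w}w/\zeta\le e^{3w}$.

Take $\bar f=f_L$ and $\Phi=\Phi_L$. The ratio bound follows from $3wL=30L^5$. Finally, $\delta_L\le10^{-L}\tau+2\zeta^2\le\alpha/100$ and $\Phi(\bar f)\le\tau+\sum_{i=1}^L\delta_i\le2\tau$. □

### 3.2. Exact Inequalities

An additive error, however small, says nothing about the smallest sets, and a log-Sobolev inequality must control these too. We remove the error by one more minimization. Two penalties keep the range bounded and create a plateau at the maximum.

**Lemma 3.2** *There is $f:V\to[0,1]$, with nonempty support $U$, such that $f\ge e^{-W}$ on $U$ and the set $Z=\{f=1\}$ has $|Z|\ge e^{-W}|U|$. Moreover, for every $g\ge0$ on $U$,*

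$$\alpha\operatorname{Ent}^f(g^2)\le\kappa\,\mathcal E^f(g)+\tfrac\alpha2\|fg\|^2,\tag{7}$$
$$\mathcal E(fg)\le\kappa\,\mathcal E^f(g)+3\tau\|fg\|^2.\tag{8}$$

**Proof.** Put $N=|\bar U|$ and $\bar M=\max\bar f$, so that $N\bar M^2\le e^{60L^5}$. Define
$$J(f)=\Phi(f)-(\theta+\tfrac\alpha2)\|f\|^2,\qquad \Pi(f)=\frac\alpha{10}\Big(\frac{|\operatorname{supp}f|}N+\frac{\max f}{\bar M}\Big).$$
By Lemma 3.1,
$$J(f)\ge-\tfrac\alpha2\|f\|^2,\qquad J(f)\ge\mathcal E(f)-3\tau\|f\|^2.\tag{9}$$

The lower semicontinuous function $J+\Pi$ has a minimizer $f$ on $\{0\le f\le\bar f\}$. Its value at $\bar f$ is negative, so $f\ne0$. Let $g_1,g_2\ge0$ satisfy $g_1^2+g_2^2=1$. Comparing $f$ with $fg_2$ and using (6), we get

$$\Pi(f)-\Pi(fg_2)+J(fg_1)+\alpha\operatorname{Ent}^f(g_1^2)\le\kappa\big(\mathcal E^f(g_1)+\mathcal E^f(g_2)\big).\tag{10}$$

Note that $\Pi(f)\ge\Pi(fg_2)$. We make three choices of $g_1$.

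First take $g_1=tg$, divide by $t^2$, and let $t\to0$. Since $\mathcal E^f(g_2)=O(t^4)$, we obtain $J(fg)+\alpha\operatorname{Ent}^f(g^2)\le\kappa\mathcal E^f(g)$. Together with (9), this gives (7) and (8).

Next let $g_1$ be the indicator of a vertex $v\in\operatorname{supp}f$. Then
$$\frac\alpha{10N}\le\frac\alpha2f(v)^2+4d\bar Mf(v)\le5d\bar Mf(v).$$
Thus $f(v)/\bar M\ge\alpha/(50dN\bar M^2)\ge e^{-W}$.

Finally, put $M=\max f$ and $Z=\{f=M\}$, and take $g_1=t1_Z$. For small $t$ we have $\max fg_2=M\sqrt{1-t^2}$. Dividing (10) by $t^2$ and letting $t\to0$ gives
$$\frac{\alpha M}{20\bar M}\le\kappa\mathcal E^f(1_Z)+\frac\alpha2M^2|Z|\le3dM^2|Z|.$$
Thus $|Z|\ge\alpha/(60d\bar M^2)\ge e^{-W}N$.

Replace $f$ by $f/M$. □

## 4. Moving the Mass to the Top

Fix $f$, $U$ and $Z$ from Lemma 3.2. We first show that some level set near the maximum of $f$ has small boundary.

**Lemma 4.1** *There is a set $B$ with $Z\subset B\subset\{f>1/2\}$ and $|\partial B|\le L^{-26}|B|$.*

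**Proof.** Let $p=L^6$ and $\varphi=f^{p+1}$. For $x\ge0$ we have $\sinh(px)\le\frac p{p+1}\sinh((p+1)x)$. Applying this on each edge of $G[U]$, with $x=\frac12|\log(f(u)/f(v))|$, gives
$$\mathcal E^f(f^p)\le\Big(\frac p{p+1}\Big)^2\mathcal E(\varphi).$$
Since $\kappa\le1+1/p$, inequality (8) with $g=f^p$ yields $\mathcal E(\varphi)\le3(p+1)\tau\|\varphi\|^2$.

We have $\|\varphi\|^2=\int_0^1|\{\varphi^2>t\}|\,dt$. The range $t<4^{-p-1}$ contributes at most $4^{-p}|U|\le|Z|/2\le\|\varphi\|^2/2$ to this integral. By (3), some $t\in[4^{-p-1},1)$ gives a set $B=\{\varphi^2>t\}$ with
$$|\partial B|/|B|\le2\sqrt{6d(p+1)\tau}\le L^{-26}.\qquad\square$$

The set $B$ may carry very little of the mass $f^2$. The next lemma lets us concentrate the mass on it at a cost that is only polylogarithmic in the fraction it carries. For $h\ge0$, write $c_h(uv)=c(uv)(h(u)+h(v))$.

**Lemma 4.2** *Let $(\pi,c)$ be a weighted graph on $U$. Let $0<\sigma\le1$ and $q\ge1$ satisfy $4^{-q}\le\sigma/2$, and put*
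$$\mathcal K=\Big\{h:U\to[0,1]:\ \sum\pi h\le\sigma\pi(U)\Big\}.$$
*For each $h'\in\mathcal K$ and $\lambda>0$ there is $h\in\mathcal K$ such that*
$$\lambda\sum\pi h'g^2\le9(q+1)^2\,\mathcal E_{c_h}(g)\tag{11}$$
*for every $g\neq0$ with $\lambda_{\pi,c}(\operatorname{supp}g)\ge\lambda$.*

**Proof.** The set $\mathcal K$ is compact and convex, and (11) is affine in $h$ and homogeneous in $g$. By compactness and the minimax theorem, it suffices to satisfy the *sum* of the inequalities (11) for an arbitrary finite family $g_1,\dots,g_r$ of admissible functions. Write $\mathbf g=(g_1,\dots,g_r)$ and $\gamma=|\mathbf g|$. The energy of a vector function is the sum of the energies of its components.

If $\pi\{\gamma>0\}\le\sigma\pi(U)$, take $h=1_{\{\gamma>0\}}$. Then $\mathcal E_{c_h}(\mathbf g)\ge\mathcal E_c(\mathbf g)\ge\lambda\sum\pi\gamma^2$, as required.

Otherwise choose $t>0$, by continuity, so that $h=\min(1,\gamma/t)^{2q}$ satisfies $\sum\pi h=\sigma\pi(U)$. The map $x\mapsto x\min(1,|x|/t)^q$ has derivative of norm at most $(q+1)\min(1,|x|/t)^q$. Also $|x|\le\max(\gamma(u),\gamma(v))$ on the segment from $\mathbf g(u)$ to $\mathbf g(v)$. The components of $\sqrt h\,\mathbf g$ have the same supports as those of $\mathbf g$. Hence
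$$\lambda\sum\pi h\gamma^2\le\mathcal E_c(\sqrt h\,\mathbf g)\le(q+1)^2\mathcal E_{c_h}(\mathbf g).$$

The set $\{\gamma<t/2\}$ contributes at most $4^{-q}\pi(U)\le\sigma\pi(U)/2$ to $\sum\pi h$. So $\sum\pi h\gamma^2\ge t^2\sigma\pi(U)/8$, and
$$\sum\pi h'\gamma^2\le t^2\sigma\pi(U)+\sum_{\gamma>t}\pi\gamma^2\le9\sum\pi h\gamma^2.\qquad\square$$

**Proposition 4.3** *There is a weighted graph $(m,\omega)$ on $U$ such that*

(a) *$e^{-L^6}\le m\le4d$, $\ \omega\le2$, and the sum of $\omega$ over the edges at any vertex $u$ is at most $m(u)$;*

(b) *$m\ge1/16$ on $B$, and $m(U)\le L^2|B|$;*

(c) *$\lambda_{m,\omega}(A)\ge L^{-17}$ whenever $0<|A|\le s_0$;*

(d) *$\rho(m,\omega)\ge\alpha L^{-16}$.*

**Proof.** Put
$$c(uv)=f(u)f(v),\qquad\pi(u)=f(u)^2+\sum_{v\sim u}c(uv),\qquad\mu=f^2/\|f\|^2 .$$
The identity $g(u)^2+g(v)^2=2g(u)g(v)+(g(u)-g(v))^2$ shows that
$$\|g\|_\pi^2\le(d+1)\|fg\|^2+\mathcal E_c(g).\tag{12}$$

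*Eigenvalues before reweighting.* Let $g\ge0$ be supported in $A$. If $\mu(A)\le1/2$, then (2) and (7) give $\mathcal E_c(g)\ge\frac\alpha8I_\mu(A)\|fg\|^2$. Here $\alpha I_\mu(A)\le\tau+2W\alpha\le1$. If $|A|\le s_0$, then (3) and (4) give $\mathcal E(fg)\ge\|fg\|^2/(8L^3)$, and (8) gives $\mathcal E_c(g)\ge\|fg\|^2/(32L^3)$. With (12), we conclude that

$$\lambda_{\pi,c}(A)\ge\alpha L^{-2}I_\mu(A)\ \text{ if }\mu(A)\le\tfrac12,\qquad\lambda_{\pi,c}(A)\ge L^{-5}\ \text{ if }|A|\le s_0.\tag{13}$$

Both lower bounds exceed $2^{-5L}$. Also $\lambda_{\pi,c}(A)\le1$ for every nonempty $A$.

*The reweighting.* Let $\sigma=\pi(B)/\pi(U)\ge e^{-W}/(d+1)$ and $q=W$. Start with $h_0=(1_B+\sigma)/2\in\mathcal K$. Given $h_i$, apply Lemma 4.2 with $h'=h_i$ to each $\lambda=2^{-j}$, $0\le j\le5L$. Let $h_{i+1}\in\mathcal K$ be the average of the resulting functions. If $g$ is supported in $A$ and $\lambda_{\pi,c}(A)\ge2^{-5L}$, then
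$$\lambda_{\pi,c}(A)\sum\pi h_ig^2\le18(W+1)^2(5L+1)\,\mathcal E_{c_{h_{i+1}}}(g).$$
Put $h=\sum_{i\ge0}2^{-i-1}h_i\in\mathcal K$ and $\omega=c_h$. Since $\sum_i2^{-i-1}h_{i+1}\le2h$, summing gives
$$\lambda_{\pi,c}(A)\sum\pi hg^2\le\tfrac1{10}L^{12}\mathcal E_\omega(g).$$

Define $m(u)=\pi(u)h(u)+\sum_{v\sim u}\omega(uv)$. The bound $g(v)^2\le2g(u)^2+2(g(u)-g(v))^2$ gives $\|g\|_m^2\le4\sum\pi hg^2+2\mathcal E_\omega(g)$. Therefore

$$\lambda_{m,\omega}(A)\ge L^{-12}\lambda_{\pi,c}(A)\qquad\text{whenever }\lambda_{\pi,c}(A)\ge2^{-5L}.\tag{14}$$

*The four properties.* We have $(1_B+\sigma)/4\le h\le1$ and $m(U)\le3\sum\pi h\le3\pi(B)$. These bounds and Lemmas 3.2 and 4.1 give (a) and (b). Property (c) follows from (13) and (14).

For (d), split $g$ at a $\mu$-median $b$. Then (13) and (14) give $\|g-b\|_m^2\le2L^{14}\mathcal E_\omega(g)/\alpha$. Moreover,
$$\frac{m(A)}{m(U)}\ge\frac{\pi(A)}{12\,\pi(U)}\ge\frac{\mu(A)}{12(d+1)}.$$
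So $I_m(A)\ge L$ implies $I_\mu(A)\ge I_m(A)/2$, and hence $\lambda_{m,\omega}(A)\ge\alpha I_m(A)/(2L^{14})$. Lemma 2.3 gives (d). □

## 5. From a Soft Class to an Induced Subgraph

We keep all of $B$ and represent the rest of $(m,\omega)$ by a few short paths. Set
$$R=L^{47},\qquad\ell=8L^{23},\qquad w_0=L^{29}.$$

**Lemma 5.1** *The set $U$ can be partitioned into at least two cells $Q$ with $R\le m(Q)\le3dR$, each spanned by a rooted tree of $G$ of depth at most $\ell$.*

**Proof.** Let $A_j$ be the ball of radius $j$ about a vertex of $G[U]$. While $|A_j|\le s_0$, parts (a) and (c) of Proposition 4.3 give
$$L^{-17}m(A_j)\le\mathcal E_\omega(1_{A_j})\le m(A_{j+1}\setminus A_j).$$
If instead $|A_j|>s_0$, then $m(A_j)\ge e^{2L^6}$. Since $m(A_0)\ge e^{-L^6}$, every ball of radius $\ell/2$ has mass at least $e^{L^6}>3dR$.

Choose a maximal set of centers at mutual distances greater than $\ell$, and grow a breadth-first forest from them simultaneously. Each tree has depth at most $\ell$ and contains the ball of radius $\ell/2$ about its center.

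In each tree, repeatedly detach a minimal subtree of descendants that has mass at least $R$. Such a subtree has mass at most $dR+4d\le2dR$. Attach the final remainder, of mass less than $R$, to an adjacent piece. Root each piece at its highest vertex. There are at least two cells because $m(U)>3dR$. □

Call a function on $U$ *cellular* if it is constant on each cell.

**Lemma 5.2** *There is a set $E'$ of edges between cells, with at least one and at most $6L^{19}$ of them meeting each cell, such that every cellular $g$ satisfies*
$$\mathcal E_\omega(g)\le2w_0\sum_{uv\in E'}(g(u)-g(v))^2.\tag{15}$$

**Proof.** We first bound the effective resistances between cells. Let $g$ be cellular, let $b$ be an $m$-median of $g$, and suppose that $g(Q)\ne b$. Scale whichever of $(g-b)_\pm$ is nonzero on $Q$ to obtain a function $\psi$ with $\psi(Q)=1$.

If $|\{\psi>1/2\}|\le s_0$, apply (c) to $(\psi-1/2)_+$. This gives $\mathcal E_\omega(\psi)\ge L^{-17}R/4$. Otherwise $\|\psi\|_m^2\ge e^{2L^6}/4$, and the same bound follows from (d), (2) and $\alpha\ge e^{-2L}$. Hence, for all cells $Q$ and $Q'$,
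$$(g(Q)-g(Q'))^2\le16L^{17}R^{-1}\mathcal E_\omega(g).\tag{16}$$

Let $\Delta_*$ be the Laplacian of the graph obtained by contracting the cells, with conductances $\omega$. This graph is connected by (16). For an edge $e$ joining distinct cells $Q$ and $Q'$, define a vector with two blocks,
$$u_e=\Big(\Delta_*^{-1/2}(\mathbf e_Q-\mathbf e_{Q'}),\ \frac{\mathbf e_Q+\mathbf e_{Q'}}{\sqrt{6dR}}\Big).$$
Here $\mathbf e_Q$ is a coordinate vector, and the inverse is taken on the complement of the constants. By (16), $|u_e|^2\le17L^{17}/R$.

Consider the positive semidefinite matrix $\sum_e\omega(e)u_eu_e^T$. Its first diagonal block is the identity on the complement of the constants. By (a), its second diagonal block has norm at most $1$ and diagonal entries at most $1/2$. The whole matrix therefore has norm at most $2$.

Let $\xi_e=w_0$ with probability $\omega(e)/w_0$, and $\xi_e=0$ otherwise. Then
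$$\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^T)^2\Big\|\le w_0\cdot\frac{17L^{17}}R\cdot2=\frac{34}L .$$
By (C), there is a set $E'$ with
$$\Big\|w_0\sum_{e\in E'}u_eu_e^T-\sum_e\omega(e)u_eu_e^T\Big\|\le\frac12 .$$
The first block gives (15), which in turn shows that $E'$ meets every cell. The diagonal of the second block shows that at most $6dR/w_0\le6L^{19}$ edges of $E'$ meet any cell. □

**Proof of Proposition 2.2.** Mark every vertex of $B$ and every endpoint of an edge in $E'$. Let $S$ be the union of the tree paths from the marked vertices to the roots of their cells. It contains $B$ and all the roots.

*The boundary of $S$.* There are at most $L^2|B|/R$ cells, so $|E'|\le3L^{-26}|B|$. A vertex of $S\setminus B$ lies on the path to a root from an endpoint of $E'$, or from the outer end of an edge in $\partial B$. Thus
$$|S\setminus B|\le(\ell+1)(2|E'|+|\partial B|)\le63L^{-3}|B|,$$
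and
$$|\partial S|\le|\partial B|+d|S\setminus B|\le64L^{-2}|B|\le\varepsilon|S|.$$

*Comparison with the weighted graph.* By (b), a cell contains at most $48dR$ vertices of $B$. Hence
$$|S\cap Q|\le(\ell+1)(48dR+6L^{19})\le L^{72}.\tag{17}$$

Given $g$ on $S$, let $\bar g$ be the cellular function that agrees with $g$ at the roots. Each edge of $E'$ extends to a path in $G[S]$ between two roots, of length at most $2\ell+1$. Each edge of $G[S]$ lies on at most $6L^{19}$ of these paths. Cauchy–Schwarz and (15) give
$$\mathcal E_\omega(\bar g)\le2w_0(2\ell+1)\,6L^{19}\,\mathcal E_S(g)\le2L^{72}\mathcal E_S(g).\tag{18}$$
Similarly, $\sum_S(g-\bar g)^2\le\ell L^{72}\mathcal E_S(g)$. Since $m(Q)\ge R$, it follows from (17) that, for every constant $b$,
$$\sum_S(g-b)^2\le L^{96}\mathcal E_S(g)+2L^{25}\|\bar g-b\|_m^2.\tag{19}$$

*The log-Sobolev constant.* We check the two hypotheses of Lemma 2.3 for $G[S]$.

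Let $b$ be an $m$-median of $\bar g$. By (d), (2) and (18), $\|\bar g-b\|_m^2\le4L^{88}\mathcal E_S(g)/\alpha$. So (19) gives
$$\sum_S(g-b)^2\le9L^{113}\mathcal E_S(g)/\alpha .$$

Now suppose that $g$ is supported in $A\subset S$, with $I=\log(|S|/|A|)\ge L$. Then $\bar g$ is supported on at most $|A|$ cells, whose total mass is at most $3dR|A|$. By (17), $m(U)\ge R|S|L^{-72}$. If $\bar g\neq0$, it follows that
$$I_m(\operatorname{supp}\bar g)\ge I-\log(3L^{73})\ge I/2 .$$
In either case (d), (2) and (18) give $\|\bar g\|_m^2\le4L^{88}\mathcal E_S(g)/(\alpha I)$. Since $\alpha I\le1$, inequality (19) with $b=0$ gives
$$\sum_Sg^2\le9L^{113}\mathcal E_S(g)/(\alpha I).$$

Lemma 2.3 now yields $\rho(S)\ge\alpha L^{-115}=L^{-175}/\log n$. □

## 6. Partitions and Phase Transitions

**Proof of Theorem 2.1.** Apply Proposition 2.2, remove $S$, and repeat in the remaining induced subgraph. Charging each cut edge to the first of its two parts to be removed, we obtain a partition that cuts at most $\varepsilon|V|$ edges and has $\rho\ge L^{-175}/\log n$ on every part.

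To replace $n$ by the size of the part, put $n_j=2^{2^j}$ and choose $j_0\ge1$ with $n_{j_0}\ge|V|$. For $j=j_0,\dots,1$, apply the preceding construction to each unfinished part, with $n=n_j$ and with $\varepsilon/(2j^2)$ in place of $\varepsilon$. Declare a resulting part finished if it has more than $n_{j-1}$ vertices, or if $j=1$.

The total number of cut edges is at most $\varepsilon|V|\sum_j1/(2j^2)\le\varepsilon|V|$. A part of size $s\ge2$ that is finished at stage $j$ has $\log n_j\le2\log s$. Hence $j=O(\log\log16s)$, and the value of $L$ at that stage can be taken polynomial in $d\varepsilon^{-1}\log\log16s$. This proves the bound on $\rho(S)$.

Replacing unit masses by degrees decreases $\rho$ by a factor of at most $d$, by the monotonicity of entropy. The mixing bound follows from (B), after increasing $C$. □

### 6.1. Graphs of Arbitrary Degree

The degree restriction disappears if we quantize edges and allow a small overlap at the vertices. Since parallel edges are permitted, this also covers integer edge weights.

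**Theorem 6.1** *Let $G$ be any graph with $M\ge1$ edges, and let $0<\varepsilon\le1/2$. There are a partition of $E$ into connected subgraphs $H_1,\dots,H_r$ and a map $t:V\to\{1,\dots,r\}$ with the following properties, where $C$ is an absolute constant.*

(i) *All but at most $\varepsilon M$ edges $uv$ satisfy $t(u)=t(v)$ and belong to $H_{t(u)}$.*

(ii) *With its own degrees as masses, each $H_i$ has log-Sobolev constant at least $1/\Gamma$ and mixing time at most $\Gamma$, where $\Gamma=(\varepsilon^{-1}\log\log32M)^C\log2M$.*

**Proof.** There are absolute constants $d_0$ and $h_0>0$ such that graphs of every order exist with maximum degree at most $d_0$ and edge expansion at least $h_0$. Replace each vertex $v$ by such a graph, its *cloud*, on the half-edges at $v$. Each original edge joins its two half-edges. The new graph has $2M$ vertices and degree at most $d_0+1$.

Apply Theorem 2.1 to it with $\varepsilon'=\varepsilon/(2+4/h_0)$. For each part $S$, let $H_S$ consist of the original edges with both half-edges in $S$. The nonempty $H_S$, together with the remaining edges taken singly, partition $E$. A single edge satisfies (ii).

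Suppose that $H_S$ is nonempty. Since $S$ is connected, the clouds meeting $S$ are exactly those of the vertices of $H_S$. Lift a function on $H_S$ to $S$ by making it constant on clouds. The energy is unchanged. The entropy does not decrease, because $S$ contains at least $\deg_{H_S}(v)$ vertices of the cloud of $v$. Thus $H_S$ has log-Sobolev constant at least $\rho(S)$, and (ii) follows using (B).

Assign $v$ to a part containing the largest share of its cloud, choosing $t(v)$ arbitrarily if that part has $H_S$ empty. Every other share is at most half of the cloud. By expansion, the other shares contain at most $2/h_0$ half-edges per cut edge in total. At most $(1+2/h_0)\,2\varepsilon'M=\varepsilon M$ original edges therefore violate (i). □

### 6.2. Stable Deterministic Quantizers

Call a source $p(X,Y)$ on finite alphabets *$d$-sparse* if $Y$ is uniform, every nonzero $p(x|y)$ is at least $1/d$, and each $x$ has $p(x|y)>0$ for at most $d$ values of $y$.

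**Theorem 6.2** *Let $p(X,Y)$ be $d$-sparse, with $d\ge2$, and let $0<\varepsilon\le1/2$. There is a deterministic quantizer $T=T(Y)$ that can be recovered from $X$ with error probability at most $\varepsilon$ and has the following property, for an absolute constant $C$. If a class has $s\ge2$ elements and*
$$0\le\beta\le1+\frac1{(d\varepsilon^{-1}\log\log16s)^C\log s},$$
*then no refinement of that class, deterministic or randomized, increases $F_I$.*

*Conversely, for any deterministic quantizer, a class with $s>d$ elements has a refinement that increases $F_I$ whenever $\beta>1+\log d/\log(s/d)$.*

**Proof.** Join distinct $y$ and $y'$ if some $x$ has positive probability under both. This is the support of the graph used for the Normalized Cut in [1], and its degree is at most $d^2$. Let $T$ be the partition given by Theorem 2.1 with $\varepsilon/2$ in place of $\varepsilon$.

Decode $X$ as the class of any compatible $y$. This can fail only if $Y$ meets a cut edge, which has probability at most $\varepsilon$.

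Condition on a class $S$ of size $s$, and let $T'$ be a refinement with conditional probabilities $q_t(y)$. Under this conditioning, $p(x)\le d/s$ and every nonzero $p(x,y)$ is at least $1/(ds)$. For a probability measure, the entropy of $q_t$ is at least the variance of $\sqrt{q_t}$. Therefore
$$I(Y;T'|X)\ge\sum_t\sum_x\sum_{\{y,y'\}}\frac{p(x,y)p(x,y')}{p(x)}\Big(\sqrt{q_t(y)}-\sqrt{q_t(y')}\Big)^2\ge\frac1{d^3s}\sum_t\mathcal E_S(\sqrt{q_t})\ge\frac{\rho(S)}{d^3}I(Y;T').$$

By the chain rule, the refinement changes $F_I$ by $p(S)\,[\beta I(X;T')-I(Y;T')]$, with the informations still conditioned on $S$. Since $I(X;T')=I(Y;T')-I(Y;T'|X)$, this change is nonpositive for $0\le\beta\le1+\rho(S)/d^3$.

For the converse take $T'=Y$. Then $I(Y;T')=\log s$ and $I(X;T')\ge\log s-\log d$. □

## 7. Conclusions

For fixed degree and a fixed fraction of cut edges, deterministic classes can be made nearly as stable as their sizes allow. The log-Sobolev constant of a class of size $s$ is $(\log s)^{-1+o(1)}$, and its mixing time is $(\log s)^{1+o(1)}$. For sparse sources, the first value of $\beta$ at which the class is worth splitting is $1+(\log s)^{-1+o(1)}$. The last statement concerns all refinements, so it covers discontinuous transitions as well as the bifurcations studied in [1].

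Theorem 2.1 also gives a dichotomy. A bounded-degree graph that cannot be cut into small pieces by deleting few edges must contain a large induced subgraph that mixes almost as fast as an expander. Such a graph need not contain a large expander [7].

The results have three limitations. The exponent $C$ is large, so the improvement is asymptotic. The proof uses global minimization and the existence result (C), and we do not claim that annealing or any polynomial-time method finds the partition. Finally, for unbounded degree we obtain a partition of the edges only. The paths of Section 5 may then pass through vertices whose other edges are too numerous to delete, and we leave open whether a partition of the vertices with the same guarantees exists.

## References and Notes

1. Gedeon, T.; Parker, A.E.; Dimitrov, A.G. The mathematical structure of information bottleneck methods. *Entropy* **2012**, *14*, 456–479.
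2. Shi, J.; Malik, J. Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* **2000**, *22*, 888–905.
3. Raj, A.; Wiggins, C.H. An information-theoretic derivation of min-cut based clustering. arXiv:0811.4208.
4. Goldreich, O.; Ron, D. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica* **1999**, *19*, 335–373.
5. Kannan, R.; Vempala, S.; Vetta, A. On clusterings: Good, bad and spectral. *J. ACM* **2004**, *51*, 497–515.
6. Spielman, D.A.; Teng, S.-H. Spectral sparsification of graphs. *SIAM J. Comput.* **2011**, *40*, 981–1025.
7. Moshkovitz, G.; Shapira, A. Decomposing a graph into expanding subgraphs. arXiv:1502.00409.
8. Bansal, N.; Jambulapati, A.; Saranurak, T. Expander decomposition with almost optimal overhead. arXiv:2602.15015.
9. Lovász, L.; Kannan, R. Faster mixing via average conductance. In Proceedings of the 31st ACM Symposium on Theory of Computing, 1999; pp. 282–287.
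10. Tishby, N.; Pereira, F.C.; Bialek, W. The information bottleneck method. In Proceedings of the 37th Allerton Conference on Communication, Control, and Computing, 1999.
11. Austin, T. Multi-variate correlation and mixtures of product measures. *Kybernetika* **2020**, *56*, 459–499.
12. Borwein, J.M.; Preiss, D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **1987**, *303*, 517–527.
13. Alt, H.W.; Caffarelli, L.A. Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.* **1981**, *325*, 105–144.
14. Rubio de Francia, J.L. Factorization theory and $A_p$ weights. *Amer. J. Math.* **1984**, *106*, 533–547.
15. Kyng, R.; Luh, K.; Song, Z. Four deviations suffice for rank 1 matrices. *Adv. Math.* **2020**, *375*, 107366.
16. Marcus, A.W.; Spielman, D.A.; Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **2015**, *182*, 327–350.
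17. Hermon, J.; Peres, Y. A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Related Fields* **2018**, *170*, 769–800.
18. Diaconis, P.; Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **1996**, *6*, 695–750.
19. Komlós, J.; Szemerédi, E. Topological cliques in graphs II. *Combin. Probab. Comput.* **1996**, *5*, 79–90.
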